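# MONOTONE LIPSCHITZ OPERATORS THAT ARE INVERSE STRONGLY MONOTONE ON A CONVEX SET: A SHARP INEQUALITY AND SPLIT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Projection methods for split variational inequalities evaluate the operators outside the constraint sets. We ask whether inverse strong monotonicity on these sets alone suffices for convergence. Let $f$ be monotone and $L$-Lipschitz on a Hilbert space and $\mu$-inverse strongly monotone on a closed convex subset $C$. We prove that $\langle f(y)-f(z),x-z\rangle\ge -K\|y-x\|^2$ for all $x,z\in C$ and all $y$, with the best constant $K=L\nu^{2\nu/(\nu-1)}$, where $\nu=1/(2\sqrt{\mu L})$. For operators of this class and a sufficiently small coupling step, a composite algorithm of Zheng and Liou converges strongly on consistent problems when its step in the domain space is below $2\mu$ and its step in the range space is below $1/K$. Neither bound can be increased. If monotonicity outside the constraint set is dropped, the algorithm can fail for every step size.*

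**Keywords:** split variational inequality, inverse strongly monotone operator, best constant, identric mean.

**MSC2020:** 47H05, 47H10, 47J25, 65K15.

## 1. Introduction

Variational inequalities are a standard model of equilibrium in games, networks and constrained optimization. Split problems couple two such models through a linear operator. The prototype is the split feasibility problem of Censor and Elfving [3], usually solved by Byrne's CQ method [2].

For a closed convex subset $C$ of a real Hilbert space and an operator $f$, put

$$\mathrm{VI}(C,f)=\{z\in C:\ \langle f(z),x-z\rangle\ge0,\ \forall x\in C\}.$$

Consider closed convex sets $C\subset H_1$ and $Q\subset H_2$, operators $f_1,f_2$, and a bounded linear operator $A:H_1\to H_2$. The split variational inequality of Censor, Gibali and Reich [4] asks for a point of

$$\Omega=\{z\in \mathrm{VI}(C,f_1):\ Az\in \mathrm{VI}(Q,f_2)\}. \tag{1}$$

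Write $S=P_C(I-\alpha_1f_1)$ and $U=P_Q(I-\alpha_2f_2)$. The direct method of [4] is

$$x_{n+1}=S\big(x_n-\beta A^*(I-U)Ax_n\big). \tag{2}$$

Its analysis in [4, 10] assumes that $f_1$ and $f_2$ are inverse strongly monotone (ism) on the whole spaces. For operators that are only monotone and Lipschitz, one changes the method by adding an extragradient or reflection step; see [4, 7, 8, 14].

Zheng and Liou [15] studied a split problem that also contains two equilibrium problems. They require $f_1$ to be $\mu_1$-ism only on $C$, and $f_2$ to be $\mu_2$-ism only on $Q$. Their main algorithm needs no more, because its equilibrium resolvents take values in $C$ and $Q$. They then delete the resolvents and obtain [15, Algorithm 3.3]:

$$x_{n+1}=S\big[\gamma_n\hat u+(1-\gamma_n)\big(x_n-\beta A^*(I-U)Ax_n\big)\big]. \tag{3}$$

Strong convergence of (3) is stated in [15, Corollary 3.2] for $\alpha_i\in(0,2\mu_i)$ and $\beta\in(0,1/\|A\|^2)$.

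However, (3) evaluates $f_1$ and $f_2$ outside $C$ and $Q$, where nothing has been assumed. One can avoid this by doubling the number of projections, or by passing to an ism extension, which exists by Kirszbraun's theorem but is rarely explicit. We keep the method and ask the following question.

> Does (3) converge when the operators are monotone and Lipschitz everywhere, but ism only on the constraint sets? If so, for which step sizes?

A simple example of such an operator is $f=J+P_B$ on $\mathbb R^2$, where $J$ is the rotation by a right angle and $B$ is the unit disc. It is $\frac12$-ism on $B$, but it is not ism on $\mathbb R^2$ with any modulus.

If $f$ is $\mu$-ism on the whole space, convergence proofs rest on the classical inequality $\langle f(y)-f(z),x-z\rangle\ge-\frac1{4\mu}\|y-x\|^2$; compare [16]. We find its exact counterpart for an operator that is monotone and $L$-Lipschitz everywhere and $\mu$-ism on $C$, with $x,z\in C$ and $y$ arbitrary. The constant $\frac1{4\mu}$ must be replaced by

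$$K(\mu,L)=L\,\nu^{\frac{2\nu}{\nu-1}},\qquad \nu=\frac1{2\sqrt{\mu L}}, \tag{4}$$

where $K=e^2L$ if $\nu=1$ (Theorems 3.1 and 3.2). Equivalently, $\sqrt K/e$ is the identric mean [13] of $\sqrt L$ and $1/(2\sqrt\mu)$. For affine operators the best constant is the strictly smaller number $L(1+\nu)^2$, so the worst case is nonlinear.

This answers the question, apart from two endpoint values. Suppose that $\Omega\ne\emptyset$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. If

$$\alpha_1<2\mu_1\quad\text{and}\quad \alpha_2<1/K(\mu_2,L_2),$$

then (3) converges strongly to $P_\Omega(\hat u)$ for all $\beta$ below an explicit bound (Theorem 3.3). If either inequality is strictly reversed, there is an instance on which (3) fails for every $\beta>0$ (Theorem 3.4). For example, when $L_2=1/\mu_2$, the threshold for $\alpha_2$ is $\mu_2/4$ instead of $2\mu_2$.

Our proof combines valid inequalities with weights and matches the result by an example, as in performance estimation [6, 11]. It was observed in [11] that the pairwise inequalities on a given finite set do not characterize the values of a monotone Lipschitz operator there. Auxiliary points along a segment were used for a related question on convex functions in [5]. Here we use a continuum of auxiliary curves.

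## 2. Preliminaries

In this section, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\mu,L>0$.

**Notations.** We write $P_C$ for the metric projection onto $C$ and $d_C(y)=\|y-P_Cy\|$. An operator $f$ is $\mu$-ism on $C$ if

$$\langle f(x)-f(y),x-y\rangle\ge\mu\|f(x)-f(y)\|^2,\quad\forall x,y\in C.$$

The line $\mathbb R\times\{0\}\subset\mathbb R^2$ is denoted by $D$.

**Conditions.** The class $\mathcal M(C,\mu,L)$ consists of the operators $f:H\to H$ such that

(f1): $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in H$;

(f2): $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y\in H$;

(f3): $f$ is $\mu$-ism on $C$.

**Tools.** Let $f$ satisfy (f1) and (f2), let $\alpha>0$, and put $T=P_C(I-\alpha f)$. The following facts are standard; see [1] for background.

(i) (Minty) $\mathrm{Fix}(T)=\mathrm{VI}(C,f)=\{z\in C:\langle f(x),x-z\rangle\ge0,\ \forall x\in C\}$. This set is closed and convex.

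(ii) For $y\in H$ and $z\in\mathrm{VI}(C,f)$,

$$\langle y-Ty,Ty-z\rangle\ge\alpha\langle f(y)-f(z),Ty-z\rangle. \tag{5}$$

Indeed, $\langle y-\alpha f(y)-Ty,Ty-z\rangle\ge0$ and $\langle f(z),Ty-z\rangle\ge0$.

(iii) If $y_i\rightharpoonup p$ and $y_i-Ty_i\to0$, then $p\in\mathrm{VI}(C,f)$. Indeed, $p\in C$, and for $x\in C$, monotonicity and the projection inequality give $\langle f(x),x-y_i\rangle\ge\langle f(y_i),x-y_i\rangle\ge o(1)$. Now apply (i).

We also need two lemmas.

**Lemma 2.1** ([12]). *Let $s_n\ge0$, $t_n\in\mathbb R$ and $\gamma_n\in(0,1)$ satisfy $\sum\gamma_n=\infty$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n$. Suppose that $\limsup_i t_{n_i}\le0$ for every subsequence with $\liminf_i(s_{n_i+1}-s_{n_i})\ge0$. Then $s_n\to0$.*

The second lemma concerns a function that governs both the inequality and the extremal example. Fix $\nu>0$ and set

$$\theta=\frac1{1+\nu},\qquad q=1-2\theta=\frac{\nu-1}{\nu+1},\qquad X=\nu^{1/q},\qquad \kappa=\nu X,\qquad s_*=1-\frac1X,$$

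with $X=e^2$ if $\nu=1$. Then $X>1$ and $X^q=\nu$, and (4) reads $K=L\kappa$. For every $\nu>0$,

$$\int_1^X r^{q-1}\,dr=1+\nu,\qquad \int_1^X r^{-q-1}\,dr=\frac{1+\nu}{\nu}. \tag{6}$$

Define

$$g(s)=X\,[X(1-s)]^{-\theta},\quad 0\le s\le s_*,$$

and put $g(s)=g(0)$ for $s<0$ and $g(s)=X$ for $s>s_*$. The function $g$ is positive, bounded, nondecreasing and Lipschitz. For $t\in[0,s_*]$, define $h_t:[t,1]\to\mathbb R$ by

$$h_t(t)=0,\qquad h_t'(s)=(1+\nu)g(t)-\nu g(s).$$

Finally, let $\pi$ be the measure on $[0,s_*]$ that has an atom of mass $\theta$ at $0$ and the density $(1-\theta)^2X[X(1-t)]^{-q-1}$ on $(0,s_*)$. By (6), $\pi$ is a probability measure. Put $\lambda(s)=\pi(\{t:t>s\})$.

**Lemma 2.2.** *For $t\in[0,s_*]$ and $s\in[0,1]$, the following hold:*

(i) *$h_t$ is concave and nonnegative, and $h_t(1)=1$;*

(ii) $\displaystyle\int_t^1\big((h_t')^2+2\nu g\,h_t'\big)-\int_0^tg^2=\kappa$;

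(iii) $\displaystyle\int_{[0,s]}h_t'(s)\,d\pi(t)=\frac{\lambda(s)g(s)}{\nu}$.

*Proof.* On $(0,s_*)$ we have $(1+\nu)(1-t)g'(t)=g(t)$.

(i) The derivative of $h_t(1)$ with respect to $t$ is $-g(t)+(1+\nu)(1-t)g'(t)=0$. At $t=s_*$ its value is $(1-s_*)X=1$. Since $g$ is nondecreasing, $h_t$ is concave. It is therefore nonnegative on $[t,1]$.

(ii) The left side equals

$$(1-t)(1+\nu)^2g(t)^2-\nu^2\int_t^1g^2-\int_0^tg^2.$$

Its derivative is $[-(1+\nu)^2+2(1+\nu)+\nu^2-1]g(t)^2=0$. By (6), $\int_0^{s_*}g^2=(1+\nu)X$. Hence its value at $t=s_*$ is $(1+2\nu)X-(1+\nu)X=\kappa$.

(iii) We must show that

$$(1+\nu)\int_{[0,s]}g\,d\pi=g(s)\Big[\nu+\Big(\frac1\nu-\nu\Big)\lambda(s)\Big]. \tag{7}$$

Both sides are constant for $s\ge s_*$, so let $s\le s_*$ and $\rho=X(1-s)$. Since $X^{1-\theta}=\nu X^\theta$, the left side of (7) is

$$X^{1-\theta}+\nu(1-\theta)X\int_\rho^Xr^{\theta-2}\,dr=\nu X\rho^{\theta-1}.$$

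Moreover, $\lambda(s)=(1-\theta)^2\int_1^\rho r^{-q-1}dr$ and $(\frac1\nu-\nu)(1-\theta)^2=-\nu q$. Thus the bracket in (7) equals $\nu\rho^{-q}$, and the right side is also $\nu X\rho^{\theta-1}$. □

## 3. Main results

We begin with one operator on one Hilbert space and return to problem (1) afterwards.

**Theorem 3.1.** *Let $f\in\mathcal M(C,\mu,L)$. Then*

$$\langle f(y)-f(z),x-z\rangle\ge-K(\mu,L)\|y-x\|^2,\quad\forall x,z\in C,\ \forall y\in H. \tag{8}$$

*Proof.* Replacing $f$ by $f/L$, we may assume that $L=1$ and $\mu=1/(4\nu^2)$, so that $K=\kappa$. Put $u=x-z$ and $v=y-x$. By (f1) we may assume that $v\ne0$. For $(s,h)\in\mathbb R^2$, set

$$G(s,h)=f(z+su+hv)-f(z),\qquad a=\frac{\langle G,u\rangle}{\|v\|^2},\qquad b=\frac{\langle G,v\rangle}{\|v\|^2}.$$

We have to prove that $a(1,1)\ge-\kappa$.

The map $(a,b):\mathbb R^2\to\mathbb R^2$ is monotone and Lipschitz. Write $a_0(s)=a(s,0)$ and $b_0(s)=b(s,0)$, and note that $a_0(0)=0$. By (f2),

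$$b(s,h)\le b_0(s)+h,\quad h\ge0. \tag{9}$$

The segment $[z,x]$ lies in $C$. Hence (f3) gives, for $0\le s<s'\le1$,

$$(s'-s)\big(a_0(s')-a_0(s)\big)\ge\mu\big(b_0(s')-b_0(s)\big)^2.$$

Thus $a_0'\ge(b_0')^2/(4\nu^2)\ge gb_0'/\nu-g^2$ almost everywhere on $[0,1]$. With $\omega=b_0'-2\nu g$, this becomes

$$a_0'-g^2\ge\frac{g\,\omega}{\nu}. \tag{10}$$

Fix $t\in[0,s_*]$. By Lemma 2.2(i), the graph of $h_t$ joins $(t,0)$ to $(1,1)$. Monotonicity of $(a,b)$ along this graph yields

$$\frac{d}{ds}a(s,h_t(s))+h_t'(s)\,\frac{d}{ds}b(s,h_t(s))\ge0\quad\text{a.e. on }[t,1]. \tag{11}$$

Let $\chi(s)=b_0(s)+h_t(s)-b(s,h_t(s))$. Then $\chi(t)=0$, and $\chi\ge0$ by (9). The value $\chi_1:=\chi(1)=b_0(1)+1-b(1,1)$ does not depend on $t$. Since $h_t'$ is Lipschitz and nonincreasing,

$$\int_t^1h_t'\chi'=h_t'(1)\chi_1-\int_t^1h_t''\chi\ge h_t'(1)\chi_1.$$

Integrating (11) over $[t,1]$, we therefore obtain

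$$a(1,1)\ge\int_0^ta_0'-\int_t^1h_t'b_0'-\int_t^1(h_t')^2+h_t'(1)\chi_1.$$

We eliminate $\int_t^1(h_t')^2$ by Lemma 2.2(ii) and then use (10):

$$\begin{aligned}a(1,1)+\kappa&\ge\int_0^t(a_0'-g^2)-\int_t^1h_t'\,\omega+h_t'(1)\chi_1\\&\ge\int_0^t\frac{g\,\omega}{\nu}-\int_t^1h_t'\,\omega+h_t'(1)\chi_1.\end{aligned}$$

Now integrate in $t$ with respect to $\pi$. All integrands are bounded, and Fubini's theorem gives

$$a(1,1)+\kappa\ge\int_0^1\omega(s)\Big[\frac{\lambda(s)g(s)}\nu-\int_{[0,s]}h_t'(s)\,d\pi(t)\Big]ds+\chi_1\int h_t'(1)\,d\pi(t).$$

The bracket vanishes by Lemma 2.2(iii). The last integral vanishes by the same identity at $s=1$, because $\lambda(1)=0$. Hence $a(1,1)\ge-\kappa$. □

**Theorem 3.2.** *Let $\mu,L>0$ and $\tau\in(0,1)$. For every sufficiently small $\varepsilon>0$, there is an operator $f=(f^1,f^2)\in\mathcal M(D,\mu,L)$ on $\mathbb R^2$ such that*

$$f(0)=0,\qquad f^1(1/\varepsilon,1)=-\tau\varepsilon K(\mu,L). \tag{12}$$

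*Consequently, the constant in (8) is best possible for all $\mu$ and $L$, already in the plane.*

*Proof.* For $c\in\Gamma:=[g(0),X]$ and $(s,h)\in\mathbb R^2$, put

$$m_c(s)=(1+\nu)c-\nu g(s),\qquad \ell_c(s,h)=2(1+\nu)c\,(1-h)-\int_s^1m_c^2.$$

Define

$$a(s,h)=\max_{c\in\Gamma}\ell_c(s,h)-\kappa,\qquad b(s,h)=h+b_0(s),\qquad b_0(s)=2\nu\int_0^sg,$$

and write $a_0(s)=a(s,0)$. The functions $\ell_c$ are uniformly Lipschitz, so $a$ is Lipschitz. So is $b_0$.

*Step 1: $(a,b)$ is monotone.* Take two points $(s,h)$ and $(s',h')$ with $s\le s'$, and let $\Delta$ denote increments from the first to the second. Let $c$ attain the maximum at $(s,h)$. Then $\Delta a\ge\Delta\ell_c$, and the Cauchy–Schwarz inequality gives

$$\Delta s\,\Delta a+\Delta h\,\Delta b\ge\Delta s\int_s^{s'}m_c^2-2\Delta h\int_s^{s'}m_c+(\Delta h)^2\ge\Big(\int_s^{s'}m_c-\Delta h\Big)^2\ge0.$$

*Step 2: the values on the axis.* Let $s\le1$. The function $c\mapsto\ell_c(s,0)$ is concave, with derivative $2(1+\nu)\big(1-\int_s^1m_c\big)$. At $c=g(s)$, Lemma 2.2(i) shows that

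$$\int_s^1m_{g(s)}=\begin{cases}1+|s|\,g(0),&s<0,\\ 1,&0\le s\le s_*,\\ (1-s)X\le1,&s_*<s\le1.\end{cases}$$

In the first case $g(s)$ is the left endpoint of $\Gamma$, and in the third it is the right endpoint. So $c=g(s)$ is a maximizer in all three cases.

It follows that $a_0'(s)=m_{g(s)}(s)^2=g(s)^2$ for almost every $s<1$. On $[s_*,\infty)$ every $\ell_c(\cdot,0)$ is affine, so $a_0$ is convex there. Hence $a_0'\ge X^2=g^2$ almost everywhere on $[1,\infty)$. Therefore

$$(b_0')^2\le4\nu^2a_0'\quad\text{a.e. on }\mathbb R. \tag{13}$$

By Lemma 2.2(i) and (ii),

$$\ell_{g(0)}(0,0)=\int_0^1h_0'\big(2(1+\nu)g(0)-h_0'\big)=\int_0^1h_0'\,(h_0'+2\nu g)=\kappa.$$

Thus $a(0,0)=b(0,0)=0$. Also $a(1,1)=-\kappa$, since $\ell_c(1,1)=0$ for every $c$.

*Step 3: rescaling.* For $0<\varepsilon\le1$, let

$$F_\varepsilon(\xi,h)=\big(\varepsilon\,a(\varepsilon\xi,h),\ h+b_0(\varepsilon\xi)\big).$$

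By Step 1, $F_\varepsilon$ is monotone. It is $(1+N\varepsilon)$-Lipschitz, where $N$ is the sum of the Lipschitz constants of $a$ and $b_0$.

The derivative of $F_\varepsilon$ along $D$ is $(\varepsilon^2a_0',\varepsilon b_0')$. By (13), its squared norm is at most $(4\nu^2+N\varepsilon^2)\,\varepsilon^2a_0'$. Integration and the Cauchy–Schwarz inequality show that $F_\varepsilon$ is $(4\nu^2+N\varepsilon^2)^{-1}$-ism on $D$.

Since $4\nu^2L=1/\mu$ and $\tau<1$, the operator $f=\tau LF_\varepsilon$ belongs to $\mathcal M(D,\mu,L)$ for all small $\varepsilon$. It satisfies (12). For $z=0$, $x=(1/\varepsilon,0)$ and $y=(1/\varepsilon,1)$, we get

$$\langle f(y)-f(z),x-z\rangle=-\tau K(\mu,L)\|y-x\|^2.$$

As $\tau<1$ is arbitrary, the constant in (8) cannot be lowered. □

The extremal operators cannot be taken affine.

**Proposition 3.1.** *For affine operators $f\in\mathcal M(C,\mu,L)$, the best constant in (8) is*

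$$K^{\rm aff}(\mu,L)=L(1+\nu)^2=\Big(\sqrt L+\frac1{2\sqrt\mu}\Big)^2<K(\mu,L).$$

*Proof.* Let $M$ be the linear part of $f$. Put $B=(M+M^*)/2$, $u=x-z$, $v=y-x$ and $\eta=\langle Mu,u\rangle$. Since $0\le B\le LI$, we have $\|Bu\|^2\le L\eta$. By (f3), $\|Mu\|^2\le\eta/\mu$. Hence $\|M^*u\|=\|2Bu-Mu\|\le2\sqrt{K^{\rm aff}\eta}$, and

$$\langle M(u+v),u\rangle\ge\eta-2\sqrt{K^{\rm aff}\eta}\,\|v\|\ge-K^{\rm aff}\|v\|^2.$$

For the converse, take $a=(1+\nu)^2(s-2h)$ and $b=h+2\nu(1+\nu)s$. Then $sa+hb=((1+\nu)s-h)^2$, inequality (13) holds, and $a(1,1)=-(1+\nu)^2$. Step 3 above gives linear operators that satisfy (12) with $K^{\rm aff}$ in place of $K$.

Finally, $\sqrt\kappa\ge e^{\nu}>1+\nu$ for $\nu\le1$, and $\sqrt\kappa\ge\nu e^{1/\nu}>1+\nu$ for $\nu\ge1$. □

Theorems 3.1 and 3.2 determine the demicontractivity constant (in the sense used in [9]) of the projection step.

**Corollary 3.1.** *Let $f\in\mathcal M(C,\mu,L)$, $\alpha>0$, $K=K(\mu,L)$ and $T=P_C(I-\alpha f)$. For all $y\in H$ and $z\in\mathrm{VI}(C,f)$,*

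$$\langle y-Ty,y-z\rangle\ge(1-\alpha K)\|y-Ty\|^2, \tag{14}$$

*or equivalently,*

$$\|Ty-z\|^2\le\|y-z\|^2-(1-2\alpha K)\|y-Ty\|^2. \tag{15}$$

*These coefficients are best possible. In particular, $T$ is quasi-nonexpansive for all such $H$, $C$ and $f$ with $\mathrm{VI}(C,f)\ne\emptyset$ if and only if $\alpha\le1/(2K)$.*

*Proof.* Combine (5) with (8) for $x=Ty$. For optimality, take the operator of Theorem 3.2, $z=0$ and $y=(1/\varepsilon,1)$. Then $y-Ty=(-\alpha\tau K\varepsilon,1)$ and $\langle y-Ty,y\rangle=1-\alpha\tau K$. Let $\varepsilon\to0$ and then $\tau\to1$. □

In (3), the argument of $f_1$ is a small perturbation of a point of $C$. The next lemma takes advantage of this. For $\delta\in(0,1)$, put

$$k_\delta(\mu,L)=\frac1{1-\delta^2}\Big(\frac1{4\mu(1-\delta)}+2L\delta\Big).$$

Note that $k_\delta(\mu,L)\to\frac1{4\mu}$ as $\delta\to0$.

**Lemma 3.1.** *Let $f\in\mathcal M(C,\mu,L)$ and $\delta\in(0,1)$. For all $x,y\in H$ and $z\in C$,*

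$$\langle f(y)-f(z),x-z\rangle\ge-k_\delta(\mu,L)\|y-x\|^2-\frac{2L}{\delta^3}\,d_C(y)^2. \tag{16}$$

*Proof.* Subtracting a constant vector, we may assume that $f(z)=0$. Put $u=y-x$, $v=y-P_Cy$, $p=P_Cy-z$, $\sigma=\delta^2$ and $s=1-\sigma$. Define

$$W=\frac{sv+\sigma u}{\delta},\qquad V=\frac{1-\delta}{\sigma}v+\frac us,\qquad m=z+sp\in C,\qquad w=m+W.$$

Apply (f3) to the pair $(m,z)$, and (f1) to the pairs $(y,m)$, $(w,z)$ and $(y,w)$:

$$\langle f(m),p\rangle\ge\frac\mu s\|f(m)\|^2,\qquad \Big\langle f(y)-f(m),p+\frac v\sigma\Big\rangle\ge0,$$

$$\Big\langle f(w),p+\frac Ws\Big\rangle\ge0,\qquad \Big\langle f(y)-f(w),p+\frac{v-W}\sigma\Big\rangle\ge0.$$

Multiply the first two inequalities by $1-\delta$, multiply the last two by $\delta$, and add. Since $p+(v-\delta W)/\sigma=x-z$, the result is

$$\langle f(y),x-z\rangle+\langle f(w)-f(m),V\rangle+\frac1s\langle f(m),u\rangle\ge\frac{(1-\delta)\mu}s\|f(m)\|^2.$$

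By Young's inequality and (f2),

$$\langle f(y),x-z\rangle\ge-\frac{\|u\|^2}{4\mu(1-\delta)s}-L\|W\|\|V\|.$$

It remains to observe that

$$\|W\|\|V\|\le\frac{(s\|v\|+\sigma\|u\|)^2}{\delta s\sigma}\le\frac2{\delta^3}\|v\|^2+\frac{2\delta}s\|u\|^2.\qquad\square$$

We now turn to problem (1). From here on, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and

$$f_1\in\mathcal M(C,\mu_1,L_1),\qquad f_2\in\mathcal M(Q,\mu_2,L_2),\qquad K_i=K(\mu_i,L_i). \tag{17}$$

The recursion below is that of [15, Algorithm 3.3], with different conditions on the parameters.

**Algorithm 3.1.** *Given $\hat u,x_0\in H_1$, compute for $n\ge0$*

$$x_{n+1}=P_C(I-\alpha_1f_1)\big[\gamma_n\hat u+(1-\gamma_n)\big(x_n-\beta A^*(Ax_n-P_Q(I-\alpha_2f_2)Ax_n)\big)\big],$$

*where*

(i) *$0<\alpha_1<2\mu_1$ and $0<\alpha_2<1/K_2$;*

(ii) *$\beta>0$ and $(1+\Lambda)\beta\|A\|^2<2(1-\alpha_2K_2)$;*

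(iii) *$\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.*

*Here $\Lambda=0$ if $2\alpha_1K_1<1$. Otherwise $\Lambda=4\alpha_1L_1/\delta^3$, where $\delta\in(0,1)$ is any number with $2\alpha_1k_\delta(\mu_1,L_1)<1$.*

Such a $\delta$ exists because $\alpha_1<2\mu_1$.

**Theorem 3.3.** *Assume (17) and $\Omega\ne\emptyset$. Then the iterates of Algorithm 3.1 converge in norm to $P_\Omega(\hat u)$.*

*Proof.* By Tool (i), $\Omega$ is closed and convex. Let $z\in\Omega$. With $S$ and $U$ as in Section 1, set

$$r_n=Ax_n-UAx_n,\qquad w_n=x_n-\beta A^*r_n,\qquad y_n=\gamma_n\hat u+(1-\gamma_n)w_n,$$

so that $x_{n+1}=Sy_n$.

If $\Lambda=0$, apply (15). Otherwise, apply (5) and (16) with $x=Sy_n$. In either case there is a constant $c_1>0$ such that

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-c_1\|y_n-Sy_n\|^2+\Lambda\,d_C(y_n)^2. \tag{18}$$

By (14), $\langle r_n,Ax_n-Az\rangle\ge(1-\alpha_2K_2)\|r_n\|^2$. Hence

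$$\|w_n-z\|^2\le\|x_n-z\|^2-c_0\|r_n\|^2,\qquad c_0=\beta\big[2(1-\alpha_2K_2)-\beta\|A\|^2\big]. \tag{19}$$

Convexity of the squared norm and the inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ give

$$\|y_n-z\|^2\le(1-\gamma_n)\|w_n-z\|^2+\gamma_n\rho_n, \tag{20}$$

where $\rho_n=\min\{\|\hat u-z\|^2,\ 2\langle\hat u-z,y_n-z\rangle\}$.

By (ii), we can choose $\eta>0$ with $c_2:=c_0-(1+\eta)\Lambda\beta^2\|A\|^2>0$. For $n\ge1$ we have $x_n\in C$, and so

$$d_C(y_n)^2\le\|y_n-x_n\|^2\le(1+\eta)(1-\gamma_n)\beta^2\|A\|^2\|r_n\|^2+\Big(1+\frac1\eta\Big)\gamma_n^2\|\hat u-x_n\|^2. \tag{21}$$

Put $c_3=\Lambda(1+1/\eta)$ and $t_n=\rho_n+c_3\gamma_n\|\hat u-x_n\|^2$. Combining (18)–(21), we obtain for $n\ge1$

$$\|x_{n+1}-z\|^2\le(1-\gamma_n)\|x_n-z\|^2+\gamma_nt_n-(1-\gamma_n)c_2\|r_n\|^2-c_1\|y_n-Sy_n\|^2. \tag{22}$$

For large $n$ we have $4c_3\gamma_n\le1$, and then $t_n\le\frac32\|\hat u-z\|^2+\frac12\|x_n-z\|^2$. Thus

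$$\|x_{n+1}-z\|^2\le\Big(1-\frac{\gamma_n}2\Big)\|x_n-z\|^2+\frac{\gamma_n}2\cdot3\|\hat u-z\|^2.$$

By induction, $\{x_n\}$ is bounded. Since $U$ is Lipschitz, $\{r_n\}$, $\{y_n\}$ and $\{t_n\}$ are bounded as well.

Now take $z=P_\Omega(\hat u)$ and $s_n=\|x_n-z\|^2$. Suppose that $\liminf_i(s_{n_i+1}-s_{n_i})\ge0$. By (22) and (21),

$$Ax_{n_i}-UAx_{n_i}\to0,\qquad y_{n_i}-Sy_{n_i}\to0,\qquad y_{n_i}-x_{n_i}\to0.$$

Let $p$ be a weak cluster point of $\{y_{n_i}\}$. Along the corresponding subsequence, $Ax_{n_i}\rightharpoonup Ap$. Tool (iii), applied to $S$ and to $U$, shows that $p\in\Omega$. Hence $\langle\hat u-z,p-z\rangle\le0$.

It follows that $\limsup_it_{n_i}\le0$. By (22) and Lemma 2.1, $x_n\to z$. □

Next we show that the bounds in condition (i) cannot be increased, and that monotonicity of $f_2$ outside $Q$ cannot be omitted.

**Theorem 3.4.** *Let $\mu_1,\mu_2,L_1,L_2,\alpha_1,\alpha_2>0$. In each of the cases below, there are data in dimension at most two, with $\|A\|=1$ and $\Omega=\{0\}$, and points $\hat u,x_0$ such that the iterates (3) fail to converge to $0$ for every $\beta>0$ and every $\{\gamma_n\}$ satisfying* (iii):

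(a) *$\alpha_2>1/K_2$, and the data are required to satisfy (17);*

(b) *$\alpha_1>2\mu_1$, and the data are required to satisfy (17);*

(c) *$\alpha_1,\alpha_2$ are arbitrary, and the data are required to satisfy (17) except for condition* (f1) *on $f_2$.*

*Proof.* (a) Let $H_1=C=\mathbb R$, $f_1=0$, $H_2=\mathbb R^2$ and $Q=D$. Take $f_2$ and $\varepsilon$ from Theorem 3.2 with $\tau=1/(\alpha_2K_2)$. Put

$$y=(1/\varepsilon,1),\qquad At=\frac{t\,y}{\|y\|},\qquad \hat u=x_0=\|y\|.$$

The range of $A$ meets $Q$ only at $0$, and $f_2(0)=0$. So $\Omega=\{0\}$.

By (12), $Uy=(1/\varepsilon+\varepsilon,0)$. Hence $y-Uy=(-\varepsilon,1)$ is orthogonal to $y$, which means that $A^*(I-U)Ax_0=0$. Therefore $x_n=x_0\ne0$ for all $n$.

(b) Identify $\mathbb R^2$ with the complex plane, and let $H_1=H_2=C=Q=\mathbb R^2$, $A=I$ and $f_2=0$. Choose $\zeta\ne0$ with $|\zeta|\le L_1$ and $\operatorname{Re}\zeta=\mu_1|\zeta|^2$, and put $f_1(x)=\zeta x$. For $\hat u=0$ and $x_0=1$,

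$$x_{n+1}=(1-\gamma_n)(1-\alpha_1\zeta)x_n,\qquad |1-\alpha_1\zeta|^2=1+\alpha_1(\alpha_1-2\mu_1)|\zeta|^2>1.$$

Since $\gamma_n\to0$, we get $|x_n|\to\infty$.

(c) Repeat (a) with $f_2(\xi,h)=(-L_2h,0)$ and $\varepsilon=\alpha_2L_2$. This operator is $L_2$-Lipschitz and vanishes on $Q$, so it satisfies (f2) and (f3). Again $Uy=(1/\varepsilon+\varepsilon,0)$. □

**Remark 3.1.** We do not claim that the bound on $\beta$ in condition (ii) is optimal. Some dependence on $\alpha_1$ and $L_1$ is necessary, however. Write $K^{\rm aff}=K^{\rm aff}(\mu_1,L_1)$ and suppose that $\tau\alpha_1\beta K^{\rm aff}>1$ for some $\tau\in(0,1)$.

Take $H_1=H_2=\mathbb R^2$, $A=I$, $f_2=0$ and $C=D$. Let $Q$ be the line spanned by $(\cos\vartheta,\sin\vartheta)$, with $\vartheta>0$ small. Let $f_1$ be the linear operator from the proof of Proposition 3.1, with $\varepsilon=\beta\sin\vartheta\cos\vartheta/(1-\beta\sin^2\vartheta)$. For $\hat u=0$ and $x_0=(1,0)$, iteration (3) reads $x_{n+1}=(1-\gamma_n)Rx_n$, where

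$$R=(1-\beta\sin^2\vartheta)(1+\tau\alpha_1K^{\rm aff}\varepsilon^2)=1+\beta(\tau\alpha_1\beta K^{\rm aff}-1)\vartheta^2+O(\vartheta^4)>1.$$

So the iterates are unbounded, although $\Omega=\{0\}$.

Removing the anchor gives the method (2) of Censor, Gibali and Reich.

**Algorithm 3.2.** *Given $x_0\in H_1$, compute for $n\ge0$*

$$x_{n+1}=P_C(I-\alpha_1f_1)\big(x_n-\beta A^*(Ax_n-P_Q(I-\alpha_2f_2)Ax_n)\big),$$

*where $\alpha_1,\alpha_2,\beta$ satisfy conditions* (i) *and* (ii) *of Algorithm 3.1.*

**Corollary 3.2.** *Assume (17) and $\Omega\ne\emptyset$. Then the iterates of Algorithm 3.2 converge weakly to a point of $\Omega$.*

*Proof.* Estimate (22) remains valid with $\gamma_n=0$, for every $z\in\Omega$. So $\{x_n\}_{n\ge1}$ is Fejér monotone with respect to $\Omega$, and $r_n$, $y_n-Sy_n$ and $y_n-x_n$ tend to zero. By Tool (iii), every weak cluster point lies in $\Omega$. A Fejér monotone sequence with this property converges weakly to a point of $\Omega$ [1, Theorem 5.5]. □

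## 4. Conclusion

A monotone Lipschitz operator that is inverse strongly monotone on a convex set satisfies a three-point inequality in which one point may lie outside the set. The best constant is the identric mean expression (4). For such operators and a small coupling step, the composite algorithm converges on consistent split variational inequalities without extra projections or extragradient corrections. The step in the domain space keeps its classical threshold $2\mu_1$, while the threshold in the range space becomes $1/K(\mu_2,L_2)$. We have not decided the endpoint values $\alpha_1=2\mu_1$ and $\alpha_2=1/K(\mu_2,L_2)$, nor the largest admissible $\beta$.
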